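\documentclass[onecolumn,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dyn}{dyn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\begin{document}

\title{Order-Optimal $p$-Adic Approximation of Connection Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how well large connection matrices can be approximated by $p$-adic kernels, a problem raised by Z\'{u}\~{n}iga-Galindo and Zambrano-Luna. A kernel has depth $r$ if it is a convolution on each product of two balls of radius $p^{-r}$. We consider non-negative matrices of size $N=p^{l}$, with row and column sums at most one and entries at most $e^{H}/N$, where $H\geq1$. We allow any labeling of the neurons and use the cut norm. We show that the worst-case error has order $\min\{1,\sqrt{H/(r+1)}\}$ at every depth $r<l$, with constants depending only on $p$. For each matrix, the squared errors at all depths add up to $O(H)$. On the infinite tree there is a converse: every non-increasing square-summable sequence is, up to a constant factor, a lower bound for the errors of a positive, continuous convolution kernel on $\mathbb{F}_{p}[[X]]$. A directed variant satisfies the same lower bound against every compact group of symmetries with at most $p^{r}$ orbits. For smooth sigmoids with positive slope, these bounds also hold for the responses of the Wilson-Cowan equations, measured in $L^{1}$ on a bounded time interval, with constants that also depend on the model.
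\end{abstract}

\noindent\textbf{\textit{Keywords---}} Connection matrices, $p$-adic kernels, Wilson-Cowan equations, cut norm, Riesz products.

\section{Introduction}

This work studies the limits of $p$-adic kernels as descriptions of the wiring of a neural network.

Place the neurons at the points of $G_{l}=\mathbb{Z}_{p}/p^{l}\mathbb{Z}_{p}$, or of $G_{\infty}=\mathbb{Z}_{p}$. The excitatory and inhibitory activities $E(x,t)$, $I(x,t)$ obey the Wilson-Cowan equations \cite{WC}:
\begin{equation}
\begin{aligned}
\tau\frac{\partial E}{\partial t}&=-E+(1-r_{E}E)\,S_{E}\left(A_{EE}E-A_{EI}I+h_{E}\right),\\
\tau\frac{\partial I}{\partial t}&=-I+(1-r_{I}I)\,S_{I}\left(A_{IE}E-A_{II}I+h_{I}\right),
\end{aligned}
\label{WC}
\end{equation}
where $h_{E}$, $h_{I}$ are the stimuli, and the four integral operators describe the wiring. Z\'{u}\~{n}iga-Galindo and Zambrano-Luna \cite{ZZ} studied the case in which these operators are convolutions on $\mathbb{Z}_{p}$. They then replaced $A_{EE}$ by kernels $K_{r}(x,y)$ that approach the connection matrix of the cat cortex as $r$ grows. They left open whether large connection matrices admit such approximations in general. For later work on hierarchical models, see, e.g., \cite{ZZD}, \cite{Moran}.

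We formulate the question as follows. A kernel has depth $r$ if it is a function of $x-y$ on each product of two balls of radius $p^{-r}$. The neurons may be assigned to the leaves of the tree in any order. The error is measured in the $L^{\infty}\rightarrow L^{1}$ norm, which is equivalent to the cut norm. The matrices are non-negative, have size $N=p^{l}$, row and column sums at most one, and entries at most $e^{H}/N$, with $H\geq1$. Thus $H=\log(N/d)$ for a network in which each neuron has $d$ incoming and $d$ outgoing connections of weight $1/d$.

We show that, at every depth $r<l$, the worst-case error is
\[
\min\left\{1,\sqrt{\frac{H}{r+1}}\right\}
\]
up to factors depending only on $p$, see Theorem \ref{Thm_worst}. In particular, all the matrices with entries at most $1/d$ can be approximated with error $o(1)$ at some depth $r<l$ if and only if $d=N^{1-o(1)}$.

A single network cannot be extremal at all depths: its squared errors add up to $O(H)$, see Theorem \ref{Thm_upper}. Our main construction shows that this restriction cannot be improved. Given a non-increasing sequence $\varepsilon_{r}\in[0,1]$ with $\sum\varepsilon_{r}^{2}\leq H$, we exhibit one kernel whose error is at least $c_{p}\varepsilon_{r}$ whenever $r+1\leq c_{p}l$, and hence at every depth if $l=\infty$, see Theorem \ref{Thm_lower}. The example belongs to the framework of \cite{ZZ}. It is a continuous convolution kernel on a compact Abelian group, and it is bounded away from zero, which is how \cite{ZZ} expresses the small-world property. For $l=\infty$, the group is $\mathbb{F}_{p}[[X]]$. It has the same tree as $\mathbb{Z}_{p}$, but its addition has no carries. A directed variant of the example satisfies the same bound against all the kernels invariant under any compact group with at most $p^{r}$ orbits.

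These bounds pass to the solutions of (\ref{WC}), compared in $L^{1}$ on a bounded time interval, when $S_{E}$ has a continuous positive derivative, see Theorem \ref{Thm_dyn}. The lower bounds use only the symmetry of the approximating model. They remain valid if its sigmoids, its other kernels, or the form of its equations are changed.

The closest earlier results concern approximation by block-constant matrices. Frieze and Kannan \cite{FK} showed that $2^{O(\varepsilon^{-2})}$ blocks suffice for a dense graph. Conlon and Fox \cite{CF} showed that $2^{\Omega(\varepsilon^{-2})}$ blocks may be needed, see also \cite{LS}, \cite{KV}. Our upper bound adapts the argument of \cite{FK} to a regular tree, with an entropy potential as in \cite{Tao}, \cite{MS}. Regularity lemmas have been used before to reduce network dynamics, see, e.g., \cite{HK}.

The main contribution here is the lower bounds. A kernel of depth $r$ has $Np^{r}$ free entries instead of $p^{2r}$, and it may have full rank, so the bound in \cite{CF} does not apply to it. For weighted matrices, we extend that bound from block-constant approximations to approximations with few orbits, make it hold at many scales for one matrix, and find its dependence on the sparsity. Robust asymmetry of graphs has been studied in the edit distance, see, e.g., \cite{ER}, \cite{GW}. It does not imply asymmetry in the cut norm, in which a dense random graph is within $O(N^{-1/2})$ of a constant.

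\section{$p$-Adic kernels and their depth}

In this section, we fix the notation and state the approximation problem. Throughout, $p$ is a prime number, and the logarithms are natural.

\subsection{Trees and connection kernels}

Take $1\leq l\leq\infty$. A point of $G_{l}$ has the form $x=\sum_{0\leq a<l}x_{a}p^{a}$, with digits $x_{a}\in\{0,\ldots,p-1\}$. We use the Haar probability measure $dx$, under which the digits are independent and uniform. We write $|Y|$ for the measure of a set $Y$, and $\langle\cdot,\cdot\rangle$ for the inner product of the real space $L^{2}(G_{l})$.

A \textit{kernel} is a bounded Borel function $A:G_{l}\times G_{l}\rightarrow\mathbb{R}$. It acts by $Af(x)=\int A(x,y)f(y)dy$, and its transpose is $A^{\ast}$. We set
\[
\Vert A\Vert=\sup_{\Vert f\Vert_{\infty}\leq1}\Vert Af\Vert_{1}=\sup_{\Vert f\Vert_{\infty},\Vert f^{\prime}\Vert_{\infty}\leq1}\langle f^{\prime},Af\rangle.
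\]
Then $\Vert A\Vert=\Vert A^{\ast}\Vert\leq\iint|A|$. This norm is within a factor $4$ of the cut norm.

For $H\geq1$, we denote by $\mathcal{M}_{l}(H)$ the set of kernels satisfying
\[
0\leq A\leq e^{H},\qquad\int A(x,y)dy\leq1,\qquad\int A(x,y)dx\leq1.
\]
If $l<\infty$ and $N=p^{l}$, the corresponding connection matrix is $[A(i,j)/N]_{i,j\in G_{l}}$.

\subsection{The approximation error}

A kernel $K$ has \textit{depth} $r$ if
\[
K(x+z,y+z)=K(x,y)\quad\text{for all }z\in p^{r}G_{l}.
\]
Equivalently, $K(x,y)=\phi_{i,j}(x-y)$ for $x\equiv i$, $y\equiv j$ modulo $p^{r}$. We impose no sign condition or uniform bound on $K$. Convolution kernels, and in particular the ultrametric kernels $\phi(|x-y|_{p})$, have depth $0$. Every matrix of size $p^{l}$ has depth $l$.

\begin{remark}
This class is modeled on the kernels $K_{r}$ of \cite[Section 6]{ZZ}. The arXiv text of \cite{ZZ} does not display a formula for them, so the condition above is our definition. Theorem \ref{Thm_lower}-(ii) uses only the number of orbits, and does not depend on this choice.
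\end{remark}

A \textit{labeling} is a measure-preserving Borel bijection $\pi$ of $G_{l}$. For $l<\infty$, it is a permutation. We put $A^{\pi}(x,y)=A(\pi x,\pi y)$. Then $\Vert A^{\pi}\Vert=\Vert A\Vert$, and
\begin{equation}
A^{\pi}(f\circ\pi)=(Af)\circ\pi. \label{Eq_conj}
\end{equation}
The \textit{error at depth} $r$ is
\[
\err_{r}(A)=\inf\left\{\Vert A^{\pi}-K\Vert;\ \pi\text{ a labeling, }K\text{ of depth }r\right\}.
\]
It is non-increasing in $r$.

By a \textit{symmetry group} we mean a compact metrizable group $\Gamma$ with a Borel action on $G_{l}$ by labelings. For $l<\infty$, every permutation group qualifies. We set
\[
\alpha(A,\Gamma)=\sup_{g\in\Gamma}\Vert A^{g}-A\Vert.
\]
If $K$ is $\Gamma$-invariant, then $\Vert A^{g}-K\Vert=\Vert A-K\Vert$ for $g\in\Gamma$, and therefore
\begin{equation}
\Vert A-K\Vert\geq\tfrac{1}{2}\alpha(A,\Gamma). \label{Eq_inv}
\end{equation}
Let $\Gamma_{\pi,r}$ be the group of maps $x\mapsto\pi(\pi^{-1}x+z)$, $z\in p^{r}G_{l}$. It has $p^{r}$ orbits. It is a cyclic $p$-group or a copy of $\mathbb{Z}_{p}$, so its subgroups of finite index form a chain. By (\ref{Eq_inv}),
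\begin{equation}
\err_{r}(A)\geq\tfrac{1}{2}\alpha_{r}(A),\qquad\text{where }\alpha_{r}(A):=\inf_{\pi}\alpha(A,\Gamma_{\pi,r}). \label{Eq_alpha}
\end{equation}

\section{Approximation on a single tree}

In this section, we construct one labeling that serves many depths at once. For a non-negative kernel $A$ of mass $m=\iint A\leq1$, we set $\Ent(A)=\iint A\log(A/m)$, with $\Ent(0)=0$. If $A\in\mathcal{M}_{l}(H)$, then
\[
0\leq\Ent(A)\leq mH+m\log(1/m)\leq2H.
\]

\begin{theorem}
\label{Thm_upper}Take $A_{1},\ldots,A_{s}\in\mathcal{M}_{l}(H)$ and an integer $R\leq l$. There is a labeling $\pi$ such that the kernels $K_{i,r}$, obtained by averaging $A_{i}^{\pi}$ over the products of two balls of radius $p^{-r}$, satisfy
\[
\sum_{r=0}^{R-1}\max_{i}\Vert A_{i}^{\pi}-K_{i,r}\Vert^{2}\leq256\sum_{i=1}^{s}\Ent(A_{i}).
\]
Each $K_{i,r}$ has depth $r$ and belongs to $\mathcal{M}_{l}(H)$. In particular,
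\begin{equation}
\sum_{0\leq r<l}\err_{r}(A)^{2}\leq512H\quad\text{for every }A\in\mathcal{M}_{l}(H). \label{Eq_square}
\end{equation}
\end{theorem}

\begin{proof}
We construct nested partitions $\mathcal{P}_{r}$ of $G_{l}$ into $p^{r}$ cells of equal measure, starting from the trivial one. Let $Q_{r}$ be the conditional expectation given $\mathcal{P}_{r}$. Let $B$ range over the $2s$ kernels $A_{i}$, $A_{i}^{\ast}$, and put $\beta_{r}=\max_{B}\Vert(1-Q_{r})B\Vert$. Since
\[
A_{i}-Q_{r}A_{i}Q_{r}=(1-Q_{r})A_{i}+Q_{r}A_{i}(1-Q_{r}),
\]
we have $\Vert A_{i}-Q_{r}A_{i}Q_{r}\Vert\leq2\beta_{r}$.

Given $\mathcal{P}_{r}$, with $r<R$, choose $B$ and $f$, with $\Vert f\Vert_{\infty}\leq1$, such that $u=(1-Q_{r})Bf$ satisfies $\Vert u\Vert_{1}\geq\frac{3}{4}\beta_{r}$. Sort each cell by decreasing values of $u$, and cut it into $p$ consecutive parts of equal measure. This defines $\mathcal{P}_{r+1}$.

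Consider one cell, with its measure normalized, and let $\Psi(t)$ be the integral over $[0,t]$ of the decreasing rearrangement of $u$. This function is concave and vanishes at $0$ and $1$. Its maximum is half the mean of $|u|$. At $t=\lfloor p/2\rfloor/p\in[\frac{1}{3},\frac{1}{2}]$, concavity gives $\Psi(t)\geq\frac{1}{3}\max\Psi$. The mean of $|Q_{r+1}u|$ on the cell is at least $2\Psi(t)$. By adding over the cells,
\[
\iint|Q_{r+1}B-Q_{r}B|\geq\Vert Q_{r+1}u\Vert_{1}\geq\tfrac{1}{3}\Vert u\Vert_{1}\geq\tfrac{1}{4}\beta_{r}.
\]
The kernel $Q_{r}B$ is a conditional expectation of $Q_{r+1}B$, and their common mass is at most one. Pinsker's inequality gives
\[
\Ent(Q_{r+1}B)-\Ent(Q_{r}B)=\iint Q_{r+1}B\,\log\frac{Q_{r+1}B}{Q_{r}B}\geq\frac{\beta_{r}^{2}}{32}.
\]
By Jensen's inequality, for each of the $2s$ kernels the sequence $\Ent(Q_{r}B)$ is non-decreasing and lies in $[0,\Ent(B)]$. Hence $\sum_{r<R}\beta_{r}^{2}\leq64\sum_{i}\Ent(A_{i})$.

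Finally, take a labeling that maps the balls of radius $p^{-r}$ onto the cells of $\mathcal{P}_{r}$ for all $r\leq R$. For $l=\infty$, it exists because any two standard Borel spaces with non-atomic probability measures are isomorphic \cite[Theorem 17.41]{Kechris}. Averaging preserves the inequalities defining $\mathcal{M}_{l}(H)$. Since $R$ is arbitrary, (\ref{Eq_square}) follows.
\end{proof}

\section{Small-world kernels far from $p$-adic kernels}

The previous section shows that the errors are square-summable. We now construct kernels for which no better decay holds. The idea is to make many digits visible to the kernel. An approximate symmetry must then nearly permute these digits, and this forces its orbits to be small.

\subsection{Addition without carries}

The digits identify $G_{l}$ with $\mathbb{F}_{p}^{l}$, which is the additive group of $\mathbb{F}_{p}[[X]]$ if $l=\infty$. We denote by $x\ominus y$ the digitwise difference modulo $p$.

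For a finite set $U$ of digit positions, let $\mathcal{H}_{U}$ be the space of functions that depend only on the digits in $U$ and have mean zero in each of them. Then $L^{2}(G_{l})$ is the orthogonal sum of the $\mathcal{H}_{U}$. Put $\psi(0)=p-1$, $\psi(s)=-1$ for $s\neq0$, and $\psi_{U}(x)=\prod_{a\in U}\psi(x_{a})$. The kernel $\psi_{U}(x\ominus y)$ is the orthogonal projection onto $\mathcal{H}_{U}$.

The next lemma uses the imaginary Riesz products of Salem and Zygmund \cite{SZ}.

\begin{lemma}
\label{Lem_Riesz}Suppose that $H\geq1$, $0\leq\lambda_{a}\leq1/(32p)$, and $\sum_{a<l}\lambda_{a}^{2}\leq H/(32p)^{2}$. There is a continuous even function $w$ on $\mathbb{F}_{p}^{l}$, with $e^{-H}\leq w\leq e^{H}$, such that the kernel $w(x\ominus y)$ acts on each $\mathcal{H}_{U}$ as a scalar $\widehat{w}(U)$, where
\[
\widehat{w}(\varnothing)=1,\qquad\widehat{w}(\{a\})=\lambda_{a},\qquad|\widehat{w}(U)|\leq\lambda_{a}\prod_{b\in U\smallsetminus\{a\}}\gamma_{b}\quad\text{for }a\in U.
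\]
Here $0\leq\gamma_{b}\leq\frac{1}{4}$, and $\gamma_{b}=8\lambda_{b}$ if $l<\infty$.
\end{lemma}

\begin{proof}
Put $\omega=1/(8p)$. We first divide the positions into finite sets $J$, with weights $0<t_{J}\leq\frac{1}{2}$, such that
\[
\sum_{a\in J}\lambda_{a}^{2}\leq\omega^{2}t_{J}^{2},\qquad\sum_{J}t_{J}\leq H.
\]
If $l=\infty$, choose $n_{1}<n_{2}<\cdots$ with $\sum_{a\geq n_{m}}\lambda_{a}^{2}\leq\omega^{2}4^{-m-2}$, and give the set $[n_{m},n_{m+1})$ the weight $2^{-m-2}$. These weights add up to $\frac{1}{4}$. If $l<\infty$, put $n_{1}=l$. In both cases, go through the positions $a<n_{1}$ in order, and close a set as soon as its sum of squares exceeds $\omega^{2}/8$. This gives at most $1+H/2$ sets, each with sum at most $\omega^{2}/4$. Give them the weight $\frac{1}{2}$. The total weight is at most $\frac{3}{4}+\frac{H}{4}\leq H$.

For $a\in J$, put $\gamma_{a}=4\lambda_{a}/t_{J}\leq4\omega\leq\frac{1}{4}$, and set
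\[
u_{J}(x)=\frac{t_{J}}{4}\operatorname{Im}\prod_{a\in J}\left(1+i\gamma_{a}\psi(x_{a})\right),\qquad w=\prod_{J}(1+u_{J}).
\]
The first product has modulus at most $\exp(\frac{1}{2}p^{2}\sum_{a\in J}\gamma_{a}^{2})\leq e^{1/8}$. Thus $|u_{J}|\leq t_{J}/2$ and $|\log(1+u_{J})|\leq t_{J}$. So the second product converges uniformly, and $|\log w|\leq H$. It is even because $\psi$ is even.

In the expansion of $u_{J}$, the coefficient of $\psi_{U}$ is $\frac{t_{J}}{4}\operatorname{Im}(i^{\#U})\prod_{b\in U}\gamma_{b}$. It equals $0$ for $U=\varnothing$, and $\lambda_{a}$ for $U=\{a\}$. Since different factors $1+u_{J}$ involve disjoint digits, the assertions about $\widehat{w}$ follow by multiplying out.
\end{proof}

We also need a standard form of the level-one inequality, see, e.g., \cite[Chapter 5]{OD}.

\begin{lemma}
\label{Lem_level}Let $f_{1},\ldots,f_{k}$ be independent functions of mean zero, each taking values in an interval of length one. If $Q$ is the conditional expectation given a partition into at most $q$ sets, then $\sum_{a}\Vert Qf_{a}\Vert_{2}^{2}\leq\frac{1}{2}\log q$.
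\end{lemma}

\begin{proof}
Let $Y$ be a cell of positive measure, let $t_{a}$ be the mean of $f_{a}$ on $Y$, and put $v=\sum t_{a}^{2}$. By Jensen's inequality and Hoeffding's lemma,
\[
e^{4v}\leq\frac{1}{|Y|}\int_{G_{l}}e^{4\sum t_{a}f_{a}}dx\leq\frac{e^{2v}}{|Y|}.
\]
Thus $v\leq\frac{1}{2}\log(1/|Y|)$. Now multiply by $|Y|$ and add over the cells.
\end{proof}

\subsection{Approximate symmetries}

Divide the digit positions into consecutive finite blocks $D_{1},D_{2},\ldots$. Take $\lambda_{a}=\mu_{j}$ for $a\in D_{j}$, where $\mu_{j+1}\leq\mu_{j}/2$, and assume the hypotheses of Lemma \ref{Lem_Riesz}. Let $\sigma$ be a permutation of the positions that preserves each block, and put $(\sigma y)_{a}=y_{\sigma(a)}$. We study the kernel
\begin{equation}
A(x,y)=w(x\ominus\sigma y). \label{Eq_example}
\end{equation}
Its row and column integrals equal one, so $A\in\mathcal{M}_{l}(H)$. It is the composition of the convolution by $w$ with the unitary operator $\Sigma f=f\circ\sigma^{-1}$.

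Fix a block $D=D_{j}$ with $\mu=\mu_{j}>0$. Suppose that it has $k$ positions and is preceded by $n$ positions. We decompose
\[
L^{2}(G_{l})=\mathcal{C}\oplus\mathcal{L}\oplus\mathcal{N},
\]
where $\mathcal{C}$ consists of the functions of the first $n$ digits, $\mathcal{L}=\bigoplus_{b\in D}\mathcal{H}_{\{b\}}$, and $\mathcal{N}$ is the sum of the remaining $\mathcal{H}_{U}$. The three spaces are invariant under $A$ and $A^{\ast}$. Each set $U$ occurring in $\mathcal{N}$ is either a singleton in a later block, or has at least two elements and meets $D$ or a later block. Hence, by Lemma \ref{Lem_Riesz},
\begin{equation}
A=\mu\Sigma\text{ on }\mathcal{L},\qquad\Vert Af\Vert_{2}\leq\tfrac{\mu}{2}\Vert f\Vert_{2}\text{ for }f\in\mathcal{N}. \label{Eq_gap}
\end{equation}

Put $Z_{b,s}=\{x;\ x_{b}=s\}$ and $e_{a}=1_{Z_{a,0}}-1/p$. Then $\Sigma e_{\sigma(a)}=e_{a}$, and $\frac{1}{2p}\leq\Vert e_{a}\Vert_{2}^{2}\leq\frac{1}{p}$. On the sets of measure $1/p$, the formula $\Delta(Y,Z)=p\,|Z\smallsetminus Y|$ defines a pseudometric, which is invariant under labelings. For a labeling $g$ and $a,b\in D$, we set
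\[
\Delta_{g}(a;b,s)=\Delta(g^{-1}Z_{a,0},Z_{b,s}).
\]
Notice that
\begin{equation}
\langle e_{a}\circ g,e_{a}\rangle=\frac{1-\Delta_{g}(a;a,0)}{p}-\frac{1}{p^{2}}. \label{Eq_corr}
\end{equation}
We fix $\eta=1/(100p)$ and $\kappa=2p\eta=1/50$. The next lemma contains a variant of the Friedgut-Kalai-Naor theorem \cite{FKN}, which we prove directly.

\begin{lemma}
\label{Lem_rigid}Let $g$ be a labeling with $\Vert A^{g}-A\Vert\leq\eta^{2}\mu$. Then:

\noindent(i) each $\Delta_{g}(a;b,s)$ is either at most $\kappa$ or at least $\frac{1}{2}-\kappa$;

\noindent(ii) for all but at most $2pn\log p$ positions $a\in D$, there is a pair $(b,s)$ with $\Delta_{g}(a;b,s)\leq\kappa$;

\noindent(iii) $|\Delta_{g}(a;a,0)-\Delta_{g}(\sigma(a);\sigma(a),0)|\leq\kappa$ for all $a\in D$.
\end{lemma}

\begin{proof}
Write $F_{a}=e_{a}\circ g=C_{a}+L_{a}+R_{a}$, with components in $\mathcal{C}$, $\mathcal{L}$, $\mathcal{N}$. The function $F_{a}$ takes the two values $-1/p$ and $1-1/p$, and $C_{a}$ is a conditional expectation of it. Thus $F_{a}$ and $F_{a}-C_{a}$ are bounded by one.

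Put $a^{\prime}=\sigma(a)$. By (\ref{Eq_conj}), $A^{g}F_{a^{\prime}}=\mu F_{a}$ and $(A^{g})^{\ast}F_{a}=\mu F_{a^{\prime}}$. With $\xi=\mu\langle L_{a},\Sigma L_{a^{\prime}}\rangle+\langle R_{a},AR_{a^{\prime}}\rangle$, this gives
\begin{align*}
\langle F_{a}-C_{a},(A^{g}-A)F_{a^{\prime}}\rangle&=\mu\Vert L_{a}\Vert_{2}^{2}+\mu\Vert R_{a}\Vert_{2}^{2}-\xi,\\
\langle F_{a},(A^{g}-A)(F_{a^{\prime}}-C_{a^{\prime}})\rangle&=\mu\Vert L_{a^{\prime}}\Vert_{2}^{2}+\mu\Vert R_{a^{\prime}}\Vert_{2}^{2}-\xi.
\end{align*}
Both left-hand sides are at most $\eta^{2}\mu$. By adding and using (\ref{Eq_gap}),
\[
\Vert L_{a}-\Sigma L_{a^{\prime}}\Vert_{2}^{2}+\tfrac{1}{2}\Vert R_{a}\Vert_{2}^{2}+\tfrac{1}{2}\Vert R_{a^{\prime}}\Vert_{2}^{2}\leq2\eta^{2}.
\]
So $\Vert R_{a}\Vert_{2}\leq2\eta$ and $\Vert L_{a}-\Sigma L_{a^{\prime}}\Vert_{2}\leq2\eta$. Since
\[
\langle F_{a},e_{a}\rangle-\langle F_{a^{\prime}},e_{a^{\prime}}\rangle=\langle L_{a}-\Sigma L_{a^{\prime}},e_{a}\rangle,
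\]
assertion (iii) follows from (\ref{Eq_corr}).

To prove (i), fix $a$ and write $L_{a}(x)=\sum_{b\in D}\phi_{b}(x_{b})$, where each $\phi_{b}$ has mean zero. Then $\phi_{b}(s)$ is the mean of $F_{a}$ on $Z_{b,s}$, so
\[
\theta_{b}(s):=\phi_{b}(s)+1/p=1-\Delta_{g}(a;b,s).
\]
For each $b$, these $p$ numbers are non-negative and add up to one. Let $x^{s}$ denote $x$ with its digit in position $b$ replaced by $s$. For $s\neq t$, the number
\[
F_{a}(x^{s})-F_{a}(x^{t})=\theta_{b}(s)-\theta_{b}(t)+R_{a}(x^{s})-R_{a}(x^{t})
\]
is an integer. The mean of $|R_{a}(x^{s})|+|R_{a}(x^{t})|$ is at most $p\Vert R_{a}\Vert_{1}\leq\kappa$. Therefore $\theta_{b}(s)-\theta_{b}(t)$ is within $\kappa$ of an integer. This leaves two cases for each $b$. In the first, one value of $\theta_{b}$ is at least $1-\kappa$, and the others are at most $\kappa$. In the second, all the differences are at most $\kappa$ in absolute value, and so all the values are at most $1/p+\kappa$. This proves (i).

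Now suppose that $a$ is exceptional in (ii). Then the second case holds for every $b$. Since $\cos2\pi u\leq1-8u^{2}$ for $|u|\leq\frac{1}{2}$,
\[
\Big|\frac{1}{p}\sum_{s}e^{2\pi i\phi_{b}(s)}\Big|^{2}=\frac{1}{p^{2}}\sum_{s,t}\cos2\pi\left(\phi_{b}(s)-\phi_{b}(t)\right)\leq1-16\Vert\phi_{b}\Vert_{2}^{2}.
\]
The function $e^{2\pi iF_{a}}$ is constant, and the functions $C_{a}$ and $\phi_{b}(x_{b})$, $b\in D$, are independent. Hence
\[
e^{-16\eta}\leq1-4\pi\eta\leq1-2\pi\Vert R_{a}\Vert_{1}\leq\Big|\int e^{2\pi i(C_{a}+L_{a})}dx\Big|\leq e^{-8\Vert L_{a}\Vert_{2}^{2}}.
\]
Thus $\Vert L_{a}\Vert_{2}^{2}\leq2\eta$, and $\Vert C_{a}\Vert_{2}^{2}\geq\frac{1}{2p}-2\eta-4\eta^{2}\geq\frac{1}{4p}$. On the other hand, the $F_{a}$ are independent, because $g$ preserves the measure. Lemma \ref{Lem_level} gives $\sum_{a}\Vert C_{a}\Vert_{2}^{2}\leq\frac{n}{2}\log p$, and (ii) follows.
\end{proof}

\begin{lemma}
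\label{Lem_orbits}Let $\Gamma$ be a symmetry group with at most $q$ orbits, such that $\alpha(A,\Gamma)\leq\eta^{2}\mu$. Suppose that $k\geq8pn\log p$, and that one of the following conditions holds:

\noindent(a) the subgroups of finite index of $\Gamma$ form a chain;

\noindent(b) $\sigma$ acts on $D$ as a single cycle.

\noindent Then $k\leq5p\log(2pkq)$.
\end{lemma}

\begin{proof}
For $a\in D$, put $\Gamma_{a}=\{g\in\Gamma;\ \Delta_{g}(a;a,0)\leq\kappa\}$. This set is measurable by Fubini's theorem. It contains the identity and is closed under inverses. Since $2\kappa<\frac{1}{2}-\kappa$, the triangle inequality and Lemma \ref{Lem_rigid}-(i) show that it is closed under products. For the same reason, if $\Delta_{g}(a;b,s)\leq\kappa$ and $\Delta_{h}(a;b,s)\leq\kappa$, then $gh^{-1}\in\Gamma_{a}$. So the elements $g$ for which $a$ is not exceptional in Lemma \ref{Lem_rigid}-(ii) lie in at most $pk$ cosets of $\Gamma_{a}$.

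Each $g$ has at most $k/4$ exceptional positions. We average with respect to the Haar probability measure of $\Gamma$. By Markov's inequality, there is a set $D^{\prime}\subset D$ of at least $k/2$ positions, each of which is exceptional with probability at most $\frac{1}{2}$. For $a\in D^{\prime}$, the subgroup $\Gamma_{a}$ has measure at least $1/(2pk)$, and hence index at most $2pk$.

The intersection $\Gamma^{\prime}=\bigcap_{a\in D^{\prime}}\Gamma_{a}$ also has index at most $2pk$. Under (a), it is the smallest of these subgroups. Under (b), Lemma \ref{Lem_rigid}-(i),(iii) gives $\Gamma_{a}=\Gamma_{\sigma(a)}$, so they all coincide.

Consequently, $\Gamma^{\prime}$ has at most $2pkq$ orbits. For $a\in D^{\prime}$, let $\overline{e}_{a}$ be the average of $e_{a}\circ g$ over $g\in\Gamma^{\prime}$. These functions are constant on the orbits of $\Gamma^{\prime}$, so they generate a partition into at most $2pkq$ sets. Let $Q$ be the corresponding conditional expectation. By (\ref{Eq_corr}),
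\[
\frac{\frac{1}{2}-\kappa}{p}\leq\langle\overline{e}_{a},e_{a}\rangle=\langle\overline{e}_{a},Qe_{a}\rangle\leq p^{-1/2}\Vert Qe_{a}\Vert_{2}.
\]
Thus $\Vert Qe_{a}\Vert_{2}^{2}\geq1/(5p)$ for $a\in D^{\prime}$. Lemma \ref{Lem_level} now gives $k/(10p)\leq\frac{1}{2}\log(2pkq)$.
\end{proof}

\subsection{Prescribed sequences of errors}

\begin{theorem}
\label{Thm_lower}There is a constant $c_{p}>0$, depending only on $p$, with the following property. Take $1\leq l\leq\infty$, $H\geq1$, and $1\geq\varepsilon_{0}\geq\varepsilon_{1}\geq\cdots\geq0$ with $\sum_{r}\varepsilon_{r}^{2}\leq H$. There is a continuous even function $w$ on $\mathbb{F}_{p}^{l}$, with $\int w=1$ and $e^{-H}\leq w\leq e^{H}$, and there is a permutation $\sigma$ of the digit positions, such that for every $r$ with $r+1\leq c_{p}l$:

\noindent(i) the symmetric kernel $A(x,y)=w(x\ominus y)$ satisfies
\[
\err_{r}(A)\geq\tfrac{1}{2}\alpha_{r}(A)\geq c_{p}\varepsilon_{r};
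\]

\noindent(ii) the kernel $\widetilde{A}(x,y)=w(x\ominus\sigma y)$ satisfies
\[
\Vert\widetilde{A}-K\Vert\geq\tfrac{1}{2}\alpha(\widetilde{A},\Gamma)\geq c_{p}\varepsilon_{r}
\]
for every symmetry group $\Gamma$ with at most $p^{r}$ orbits and every $\Gamma$-invariant kernel $K$.
\end{theorem}

\begin{proof}
Fix an integer $M\geq16p\log p$ such that $10p\log(2k)<k$ for all $k\geq M$. Put $r_{0}=0$ and, for $j\geq1$,
\[
t_{j}=\varepsilon_{r_{j-1}},\qquad\nu_{j}=\#\{r;\ \varepsilon_{r}>t_{j}/2\},\qquad r_{j}=\max\{M(r_{j-1}+1),\nu_{j}\}.
\]
These numbers are finite, and $t_{j+1}\leq t_{j}/2$. If $t_{j}>0$, then $\nu_{j}\geq r_{j-1}+1$, so $r_{j}\leq M\nu_{j}$. Therefore
\[
\sum_{j}r_{j}t_{j}^{2}\leq M\sum_{r}\ \sum_{j;\,t_{j}<2\varepsilon_{r}}t_{j}^{2}\leq\frac{16}{3}M\sum_{r}\varepsilon_{r}^{2}\leq6MH.
\]
Let $D_{j}$ have $Mr_{j}$ positions, and discard the positions $a\geq l$ if $l<\infty$. Put $\mu_{j}=t_{j}/(96pM)$. The last estimate shows that the hypotheses of Lemma \ref{Lem_Riesz} hold. Let $w$ be the function given by that lemma, and let $\sigma$ act as a single cycle on each of the resulting blocks.

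Take $r$ with $\varepsilon_{r}>0$ and $2M^{2}(r+1)\leq l$. Choose $j$ with $r_{j-1}\leq r<r_{j}$. The block $D_{j}$ is preceded by
\[
n=M(r_{1}+\cdots+r_{j-1})\leq2Mr_{j-1}
\]
positions, and it has $k=\min\{Mr_{j},l-n\}$ positions. Since $l-n\geq M^{2}(r+1)$, we have
\[
k\geq M(r+1)\quad\text{and}\quad k\geq M^{2}r_{j-1}\geq8pn\log p.
\]
By the choice of $M$,
\[
5p\log(2pk\cdot p^{r})=5p(r+1)\log p+5p\log(2k)<k.
\]
Thus the conclusion of Lemma \ref{Lem_orbits} fails for $q=p^{r}$. We apply that lemma to $A$ and the groups $\Gamma_{\pi,r}$, using (a), and to $\widetilde{A}$ and $\Gamma$, using (b). We get that $\alpha(A,\Gamma_{\pi,r})$ and $\alpha(\widetilde{A},\Gamma)$ exceed
\[
\eta^{2}\mu_{j}\geq\frac{\eta^{2}}{96pM}\,\varepsilon_{r}.
\]
The theorem follows from (\ref{Eq_inv}) and (\ref{Eq_alpha}), with $c_{p}=\min\{\eta^{2}/(192pM),1/(2M^{2})\}$.
\end{proof}

\begin{corollary}
\label{Cor_l2}Let $(\varepsilon_{r})$ be a non-increasing sequence of non-negative numbers. There exist $c>0$, $H\geq1$, and $A\in\mathcal{M}_{\infty}(H)$ with $\err_{r}(A)\geq c\,\varepsilon_{r}$ for all $r$ if and only if $\sum_{r}\varepsilon_{r}^{2}<\infty$. In that case, $A$ can be taken to be a positive, continuous convolution kernel on $\mathbb{F}_{p}[[X]]$.
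\end{corollary}

\begin{proof}
The necessity is (\ref{Eq_square}). For the sufficiency, rescale the sequence and use Theorem \ref{Thm_lower}-(i) with $l=\infty$ and $H=1$.
\end{proof}

For instance, the errors of one kernel can stay above a multiple of $1/(\sqrt{r}\log r)$, but they cannot stay above a multiple of $1/\sqrt{r\log r}$.

\section{The last levels of a finite tree}

Theorem \ref{Thm_lower} does not cover the depths close to $l$. At depth $l-1$, the only symmetry required is a permutation of order $p$ without fixed points. We now show that even one such permutation may be costly. We sample the kernel of Lemma \ref{Lem_Riesz} at random points of a cube. The use of many random cuts is in the spirit of \cite{CF}, \cite{KV}.

\begin{lemma}
\label{Lem_random}There is an absolute constant $c>0$ such that, for $N=p^{l}<\infty$ and $H\geq1$, some symmetric $A\in\mathcal{M}_{l}(H)$ satisfies
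\[
\Vert A^{g}-A\Vert\geq c\min\left\{1,\sqrt{H/\log N}\right\}
\]
for every permutation $g$ of $G_{l}$ without fixed points.
\end{lemma}

\begin{proof}
The characteristic function of the point $(0,0)$ gives the lower bound $2/N^{2}$. So we may assume that $N$ exceeds a large absolute constant. Put
\[
k=\lceil300\log N\rceil,\qquad\lambda=10^{-5}\min\left\{1,\sqrt{H/\log N}\right\}\geq\frac{10^{-5}}{\sqrt{\log N}}.
\]
Apply Lemma \ref{Lem_Riesz} with the prime $2$, with $k$ digits, and with all $\lambda_{a}=\lambda$. Then $\sum_{U}|\widehat{w}(U)|\leq(1+8\lambda)^{k}\leq N^{1/8}$, and $|\widehat{w}(U)|\leq8\lambda^{2}$ if $\#U\geq2$.

Choose independent uniform vectors $v(x)=(v_{a}(x))_{a}\in\{\pm1\}^{k}$, for $x\in G_{l}$. Put $v_{U}=\prod_{a\in U}v_{a}$, and
\[
B(x,y)=\sum_{U}\widehat{w}(U)v_{U}(x)v_{U}(y).
\]
The entries of $B$ are values of $w$, so $0\leq B\leq\min\{e^{H},N^{1/8}\}$. We check that three properties hold with probability tending to one, uniformly in $H$.

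\textit{Row means.} Given $v(x)$, the entries $B(x,y)$, $y\neq x$, are independent with mean one. By Hoeffding's inequality and a union bound, all the row means of $B$ are at most $2$. Thus $A=B/2\in\mathcal{M}_{l}(H)$.

\textit{Near orthogonality.} Define $Y\geq0$ by
\[
Y^{2}=\sum_{U\neq U^{\prime}}|\widehat{w}(U)\widehat{w}(U^{\prime})|\,\langle v_{U},v_{U^{\prime}}\rangle^{2}.
\]
Its expectation is at most $N^{1/4}/N$, so $Y\leq N^{-1/4}$ with probability tending to one. For any family of sets $U$, the Gram matrix of the functions $|\widehat{w}(U)|^{1/2}v_{U}$ has spectral norm at most $Y$ plus the largest $|\widehat{w}(U)|$ in the family. For the singletons, this shows that the Gram matrix of the $v_{a}$ has spectral norm at most $2$. For the larger sets, it gives
\begin{equation}
\sum_{\#U\geq2}|\widehat{w}(U)|\,\langle f,v_{U}\rangle^{2}\leq(8\lambda^{2}+Y)\Vert f\Vert_{2}^{2}\leq\frac{\lambda}{8}\Vert f\Vert_{2}^{2}. \label{Eq_high}
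\end{equation}

\textit{Decorrelation.} For a permutation $g$ without fixed points, put $\rho_{ab}=\langle v_{a}\circ g,v_{b}\rangle$. We claim that $\sum_{a,b}\rho_{ab}^{2}\leq k/2$ for all such $g$. Suppose that this fails for some $g$, while the previous property holds. Then $P=[\rho_{ab}]$ has spectral norm at most $2$, has entries in $N^{-1}\mathbb{Z}\cap[-1,1]$, and satisfies
\begin{equation}
\sum_{x\in G_{l}}v(gx)^{\top}Pv(x)>Nk/2. \label{Eq_event}
\end{equation}
Now fix $g$ and a deterministic matrix $P$ of spectral norm at most $2$. Color $G_{l}$ with three colors so that $x$ and $gx$ always have different colors. Take one color class, and condition on the vectors $v(x)$ in it. The part of the sum (\ref{Eq_event}) over this class is then a combination of independent signs, whose squared coefficients add up to at most $4Nk$. By Hoeffding's inequality, it exceeds $Nk/6$ with probability at most $e^{-Nk/288}$. Hence (\ref{Eq_event}) holds for some admissible pair $(g,P)$ with probability at most
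\[
3\,N!\,(2N+1)^{k^{2}}e^{-Nk/288},
\]
which tends to zero. This proves the claim.

Fix an outcome with the three properties. Given $g$, choose $a$ with $\sum_{b}\rho_{ab}^{2}\leq\frac{1}{2}$, and put $f=v_{a}\circ g$. By (\ref{Eq_conj}) and (\ref{Eq_high}),
\begin{align*}
\langle f,B^{g}f\rangle=\langle v_{a},Bv_{a}\rangle&\geq\langle v_{a},1\rangle^{2}+\lambda-\lambda/8,\\
\langle f,Bf\rangle&\leq\langle v_{a},1\rangle^{2}+\lambda/2+\lambda/8.
\end{align*}
Therefore $\Vert A^{g}-A\Vert\geq\lambda/8$.
\end{proof}

\begin{theorem}
\label{Thm_worst}Take $0\leq r<l\leq\infty$ and $H\geq1$, and put $\varepsilon=\min\{1,\sqrt{H/(r+1)}\}$. There is a constant $c_{p}^{\prime}>0$, depending only on $p$, such that
\[
c_{p}^{\prime}\,\varepsilon\leq\tfrac{1}{2}\sup_{A\in\mathcal{M}_{l}(H)}\alpha_{r}(A)\leq\sup_{A\in\mathcal{M}_{l}(H)}\err_{r}(A)\leq23\,\varepsilon.
\]
The same inequalities hold if the suprema are restricted to symmetric kernels.
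\end{theorem}

\begin{proof}
We have $\err_{r}(A)\leq\Vert A\Vert\leq1$. By monotonicity and (\ref{Eq_square}), $(r+1)\err_{r}(A)^{2}\leq512H$. This gives the last inequality, and the middle one is (\ref{Eq_alpha}).

If $r+1\leq c_{p}l$, apply Theorem \ref{Thm_lower}-(i) to the sequence equal to $\varepsilon$ at the indices $0,\ldots,r$ and to zero afterwards. Otherwise, $l$ is finite and $\log N\leq c_{p}^{-1}(r+1)\log p$. Each group $\Gamma_{\pi,r}$ contains a conjugate of the translation by $p^{l-1}$, which has no fixed points. The first inequality then follows from Lemma \ref{Lem_random}.
\end{proof}

\begin{remark}
\label{Rem_sparse}Consider the non-negative matrices of size $N=p^{l}$ with row and column sums at most one and entries at most $1/d$, where $1\leq d\leq N/e$. This is the class $\mathcal{M}_{l}(\log(N/d))$. At the most favorable depth $r=l-1$, its worst-case error has order $\sqrt{\log(N/d)/\log N}$. It tends to zero if and only if $d=N^{1-o(1)}$.
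\end{remark}

\section{Responses of $p$-adic Wilson-Cowan models}

In this section, we transfer the bounds to the system (\ref{WC}). We fix $\tau,T>0$ and $r_{E},r_{I}\in\mathbb{R}$. We assume that $S_{E}$, $S_{I}$ are bounded Lipschitz functions vanishing at $0$, and that $S_{E}$ has a continuous positive derivative. The sigmoids used in \cite{ZZ} satisfy these conditions. The constants $C_{0},C_{1},\ldots$ depend only on these data. In particular, they do not depend on $l$ or $H$.

A \textit{network} is a quadruple of kernels $\boldsymbol{A}=(A_{EE},A_{EI},A_{IE},A_{II})$. An \textit{experiment} $\zeta$ consists of initial data $E_{0},I_{0}\in L^{\infty}(G_{l})$ and stimuli $h_{E},h_{I}\in\mathcal{C}([0,T],L^{\infty}(G_{l}))$, all bounded by one.

The right-hand side of (\ref{WC}) is locally Lipschitz on $L^{\infty}\times L^{\infty}$. It grows at most linearly, with constants independent of the kernels, because the sigmoids are bounded. Hence there is a unique solution $\mathcal{R}_{\boldsymbol{A}}(\zeta)=(E,I)$ on $[0,T]$, and $|E|,|I|\leq C_{0}$. For two maps $\mathcal{R}:\zeta\mapsto(E,I)$ and $\mathcal{R}^{\prime}:\zeta\mapsto(E^{\prime},I^{\prime})$, we set
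\[
\dist(\mathcal{R},\mathcal{R}^{\prime})=\sup_{\zeta}\sup_{0\leq t\leq T}\left(\Vert E(t)-E^{\prime}(t)\Vert_{1}+\Vert I(t)-I^{\prime}(t)\Vert_{1}\right).
\]
We denote by $\dyn_{r}(\boldsymbol{A})$ the infimum of $\dist(\mathcal{R}_{\boldsymbol{A}^{\pi}},\mathcal{R}_{\boldsymbol{K}})$ over all the labelings $\pi$ and all the networks $\boldsymbol{K}$ with kernels of depth $r$.

\begin{lemma}
\label{Lem_dyn}For $\boldsymbol{A},\boldsymbol{A}^{\prime}\in\mathcal{M}_{l}(H)^{4}$,
\[
C_{1}^{-1}\Vert A_{EE}-A_{EE}^{\prime}\Vert\leq\dist(\mathcal{R}_{\boldsymbol{A}},\mathcal{R}_{\boldsymbol{A}^{\prime}})\leq C_{1}\max_{X,Y\in\{E,I\}}\Vert A_{XY}-A_{XY}^{\prime}\Vert.
\]
\end{lemma}

\begin{proof}
The kernels in $\mathcal{M}_{l}(H)$ are contractions of $L^{1}$ and of $L^{\infty}$. Thus each coupling term satisfies an estimate of the form
\[
\Vert AE-A^{\prime}E^{\prime}\Vert_{1}\leq C_{0}\Vert A-A^{\prime}\Vert+\Vert E-E^{\prime}\Vert_{1}.
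\]
The upper bound follows by subtracting the two systems and applying Gronwall's inequality in $L^{1}$.

For the lower bound, choose $0<b\leq\frac{1}{2}$ such that $|u|\leq b$ implies $1-r_{E}u\geq\frac{1}{2}$ and $u/(1-r_{E}u)\in S_{E}([-\frac{1}{2},\frac{1}{2}])$. Given $f$ with $\Vert f\Vert_{\infty}\leq1$, take the experiment
\[
E_{0}=bf,\quad I_{0}=0,\quad h_{E}=S_{E}^{-1}\Big(\frac{E_{0}}{1-r_{E}E_{0}}\Big)-A_{EE}E_{0},\quad h_{I}=-A_{IE}E_{0}.
\]
Then $(E_{0},0)$ is a stationary solution for $\boldsymbol{A}$. So the solution $(E^{\prime},I^{\prime})$ for $\boldsymbol{A}^{\prime}$ stays within $\delta=\dist(\mathcal{R}_{\boldsymbol{A}},\mathcal{R}_{\boldsymbol{A}^{\prime}})$ of $(E_{0},0)$ in $L^{1}$. At $t=0$, the right-hand side of its first equation is
\[
V=(1-r_{E}E_{0})\left(S_{E}(A_{EE}^{\prime}E_{0}+h_{E})-S_{E}(A_{EE}E_{0}+h_{E})\right).
\]
By the contraction property, this right-hand side stays within $C_{2}\delta$ of $V$ in $L^{1}$. Integration over $[0,T]$ gives $T\Vert V\Vert_{1}\leq\tau\delta+TC_{2}\delta$. Both arguments of $S_{E}$ in $V$ lie in $[-\frac{3}{2},\frac{3}{2}]$. If $m>0$ is the minimum of the derivative of $S_{E}$ on this interval, then $\Vert V\Vert_{1}\geq\frac{1}{2}mb\,\Vert(A_{EE}^{\prime}-A_{EE})f\Vert_{1}$. We conclude by taking the supremum over $f$.
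\end{proof}

\begin{theorem}
\label{Thm_dyn}Take $1\leq l\leq\infty$, $H\geq1$, and $\boldsymbol{A}\in\mathcal{M}_{l}(H)^{4}$.

\noindent(i) $\sum_{0\leq r<l}\dyn_{r}(\boldsymbol{A})^{2}\leq C_{3}H$.

\noindent(ii) Let $\Gamma$ be a symmetry group. Let $\mathcal{R}$ be any map from experiments to trajectories such that $\mathcal{R}(\zeta\circ g)=\mathcal{R}(\zeta)\circ g$ for all $g\in\Gamma$. Then
\[
\dist(\mathcal{R}_{\boldsymbol{A}},\mathcal{R})\geq\frac{\alpha(A_{EE},\Gamma)}{2C_{1}}.
\]
In particular, $\dyn_{r}(\boldsymbol{A})\geq\alpha_{r}(A_{EE})/(2C_{1})$.

\noindent(iii) For $0\leq r<l$, the supremum of $\dyn_{r}$ over $\mathcal{M}_{l}(H)^{4}$ lies between two positive multiples of $\min\{1,\sqrt{H/(r+1)}\}$. The factors depend only on $p$ and on the data fixed above.
\end{theorem}

\begin{proof}
(i) Combine Theorem \ref{Thm_upper}, for $s=4$, with Lemma \ref{Lem_dyn}.

(ii) By (\ref{Eq_conj}) and uniqueness, $\mathcal{R}_{\boldsymbol{A}^{g}}(\zeta\circ g)=\mathcal{R}_{\boldsymbol{A}}(\zeta)\circ g$. Hence $\dist(\mathcal{R}_{\boldsymbol{A}^{g}},\mathcal{R})=\dist(\mathcal{R}_{\boldsymbol{A}},\mathcal{R})$ for $g\in\Gamma$. By Lemma \ref{Lem_dyn},
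\[
\Vert A_{EE}^{g}-A_{EE}\Vert\leq C_{1}\dist(\mathcal{R}_{\boldsymbol{A}^{g}},\mathcal{R}_{\boldsymbol{A}})\leq2C_{1}\dist(\mathcal{R}_{\boldsymbol{A}},\mathcal{R}).
\]
If the kernels of $\boldsymbol{K}$ have depth $r$, then $\mathcal{R}_{\boldsymbol{K}}$ commutes with the translations by $p^{r}G_{l}$. The last assertion follows by applying the bound to each $\boldsymbol{A}^{\pi}$.

(iii) The sequence $\dyn_{r}(\boldsymbol{A})$ is non-increasing and bounded by $4C_{0}$, so (i) gives the upper bound. The lower bound follows from (ii) and Theorem \ref{Thm_worst}.
\end{proof}

By (ii), the lower bounds of Theorem \ref{Thm_lower} hold, up to the factor $C_{1}$, for the responses of any network in $\mathcal{M}_{l}(H)^{4}$ having one of those examples as its kernel $A_{EE}$.

\section{Final Discussion}

In the form studied here, the approximation problem posed in \cite{ZZ} has an answer that is exact up to constant factors. For dense networks, where $H$ is bounded, the answer is positive. After a suitable labeling, a depth of order $\varepsilon^{-2}$ gives accuracy $\varepsilon$ for the wiring and for the responses on a fixed time interval, however many neurons there are. This order cannot be lowered. The convolution structure inside the blocks does not improve it, since block averages already attain it. For sparser networks, the required depth grows in proportion to $\log(N/d)$. When $d\leq N^{1-\delta}$, with $\delta>0$ fixed, some matrices stay a fixed distance away from every kernel of depth less than $l$.

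These are worst-case statements about weighted matrices, compared neuron by neuron. They are compatible with the good approximation of the cat cortex reported in \cite{ZZ}. They show that a faster rate for cortical data would require further structure in those data. Homogeneity, continuity, a tree-like geometry, and a positive interaction between any two neurons are not enough, because the kernels of Corollary \ref{Cor_l2} have all these properties. We have not optimized the constants, and their best dependence on $p$ remains open.

\end{document}
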